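# Density estimation in exponential families of proportional dimension: regularization, exact $L_1$ asymptotics, and the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the first order behavior of maximum likelihood, with or without a convex penalty, in a regular exponential family whose dimension $p$ is proportional to the sample size $n$. The assumptions concern only the true density. The standardized sufficient statistic must have uniformly square integrable projections and length $O(\sqrt p)$, either surely or, if its moments grow regularly, with high probability. The penalty must be nonnegative and bounded at the truth. No independence among the coordinates is assumed.

The estimate is shown to be equivalent to a penalized least squares fit to a Gaussian vector, with weights given by a uniquely solvable fixed point equation. This yields an exact asymptotic formula for the $L_1$ error of the fitted density.

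Without a penalty, the classical linear expansion of the estimate remains valid if and only if the standardized statistic lies in a thin shell. The $L_1$ error then tends to $4\Phi(\sqrt\gamma/2)-2$, where $\gamma=\lim p/n$. This is the exact asymptotic minimax risk, over all density estimates, in every full log-concave natural exponential family and every centered Gaussian graphical model of diverging average degree.

*Keywords and phrases:* density estimation, $L_1$ error, exponential family, maximum likelihood, regularization, minimaxity, thin shell.

**Contents**

1. Introduction
2. Asymptotics for proportional dimensions
3. Examples
4. Maximum likelihood and minimaxity

## 1. Introduction

Classical likelihood theory rests on a quadratic expansion about the true parameter. When $p$ is comparable to $n$, the fitted density stays at a positive distance from the true one, and there is no evident reason to trust that expansion. DasGupta and Lahiri (2012) examined this boundary for the family $N_p(\theta,I)$. They showed that if $p/n\to\gamma$, the $L_1$ error of the maximum likelihood density estimate tends to
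$$H(\gamma)=4\Phi(\sqrt\gamma/2)-2, \tag{1.1}$$
where $\Phi$ is the standard normal CDF. They also calculated what James–Stein regularization gains. Their proofs use closed forms for both the estimate and the distance.

This paper asks what takes the place of (1.1) in a general exponential family under general convex regularization, and whether any other density estimate can do better. The obstacle is the log partition function $\Lambda$. It is usually intractable, and we need it at a random point that does not approach the truth.

Let $X$ be the standardized sufficient statistic, and let the standardized estimation error have mean $b$ and covariance $C$. Under the moment and length conditions (A.1)–(A.3) below, we show that $\Lambda$ may be replaced, apart from a truncation, by
$$\log E\exp\big(b'X+\tfrac12X'CX\big).$$
This is so even when the estimate is far from Gaussian, as a lasso estimate is. For convex penalties that are nonnegative and bounded at the truth, the replacement produces closed equations for $(b,C)$, and these determine the $L_1$ error.

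Earlier work is of three kinds.

- Portnoy (1988) and Spokoiny (2012), among others, justify the classical expansion in growing dimensions. They require at least that $p/n$ be small.
- Devroye and Lugosi (2001), Kakade et al. (2010), Devroye, Mehrabian and Reddad (2020), and Chardon, Pathak and Zhivotovskiy (2026) give finite sample bounds up to constants. In particular, the third of these shows that the minimax $L_1$ risk of a Gaussian graphical model with unknown mean has order $\min(1,\sqrt{p/n})$.
- Exact limits for $p/n\to\gamma$ are known in regression and classification with Gaussian or suitably Gaussian-like covariates. See El Karoui et al. (2013), Thrampoulidis, Abbasi and Hassibi (2018), Sur and Candès (2019), and Montanari and Saeed (2022).

In the last group, each term of the loss depends on the parameter through a few linear forms. A log partition function has no such structure. Our equations are a counterpart of theirs for density estimation.

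Section 2 proves the general result, Theorem 2.1. Section 3 verifies its conditions in several families and solves the equations in examples, including one in which the classical expansion fails. Section 4 characterizes when that expansion holds, and proves that (1.1) is the exact minimax risk in two large classes of models. All results are of first order. We do not obtain rates of convergence, or the limit law of a single prescribed coordinate.

## 2. Asymptotics for proportional dimensions

For each $n$ we have $n$ iid observations from a law $P$ in a minimal exponential family with statistic $T\in\mathcal R^p$. The family is full and regular: its parameter space is the natural one, and is open. Throughout, $p/n\to\gamma\in(0,\infty)$ unless stated otherwise. Dependence on $n$ is suppressed.

Write $Pg=\int g\,dP$, let $\Sigma$ be the covariance of $T$ under $P$, and put $X=\Sigma^{-1/2}(T-PT)$. After an affine change of parameter, the densities with respect to $P$ are
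$$f_\theta=e^{\theta'X-\Lambda(\theta)},\qquad \Lambda(\theta)=\log Pe^{\theta'X}\ge0,\qquad \theta\in\Theta=\{\Lambda<\infty\}.$$
The true parameter is now $0$, and the Euclidean norm $|\theta|$ is the Fisher information norm. Let $S=n^{-1}\sum_{i\le n}X_i$. For a penalty $h$, the estimate $\hat\theta$ maximizes $\ell(\theta;S)$, where
$$\ell(\theta;z)=\theta'z-\Lambda(\theta)-h(\theta).$$
It is defined arbitrarily if there is no maximizer. Its $L_1$ error is $\rho_n=P|f_{\hat\theta}-1|$.

The following conditions involve a fixed constant $K$. Here $\|\cdot\|_k$ is the $L_k(P)$ norm.

**(A.1)** $\lim_{t\to\infty}\sup_n\sup_{|u|=1}P[(u'X)^2\,1\{|u'X|>t\}]=0$.

**(A.2)** $P(|X|>K\sqrt p)\to0$.

**(A.3)** Either $|X|\le K\sqrt p$ almost surely, or $\|u'X\|_k\le K(k/q)\|u'X\|_q$ for all $u$ and all $k\ge q\ge2$.

**(A.4)** $h:\mathcal R^p\to[0,\infty]$ is convex and lower semicontinuous, and $h(0)\le K$.

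Condition (A.1) holds whenever the fourth moments of the unit projections are bounded. Condition (A.4) allows $h=0$, the restriction to any closed convex set containing the truth, and lasso, ridge or nuclear norm penalties that are bounded at the truth.

Put $\tilde X=X1\{|X|\le K\sqrt p\}$ and $M_0=P\tilde X\tilde X'$. Conditions (A.1) and (A.2) imply
$$\|M_0-I\|_{\rm op}\to0,\qquad \sup_{|x|\le K\sqrt p}P|x'\tilde X|^k=o(p^{k-1})\quad\text{for each }k\ge3. \tag{2.1}$$
For the second statement, split $P|u'\tilde X|^k$ according to whether $|u'X|\le\epsilon\sqrt p$, and let $\epsilon\to0$ after $n\to\infty$.

Let $G\sim N_p(0,I/n)$, and let $Z$ be a scalar standard normal variable independent of $X$. For a square integrable function $\vartheta=\vartheta(G)$ with values in $\mathcal R^p$, define
$$b=E\vartheta,\quad \xi=\vartheta-b,\quad C=E\xi\xi',\quad \sigma^2(X)=\tilde X'C\tilde X,$$
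$$A(\vartheta)=\log P\exp\{b'X+\sigma^2(X)/2\}. \tag{2.2}$$
Below, bounds and Lipschitz constants do not depend on $n$, and assertions are made for all large $n$.

### 2.1. The Gaussian approximations

We first replace $S$ by $G$. For statistics of length $O(\sqrt p)$, the Wasserstein bounds of Zhai (2018) and Bonis (2020) are of order at least $p/n$ on our scale, so they do not suffice. We follow Bonis in estimating a score after Gaussian smoothing. The gain comes from (2.1).

**Lemma 1.** *Under (A.1) and (A.2), $S$ and $G$ can be coupled so that $E|S-G|^2\to0$.*

*Proof.* Extend the sample to an infinite sequence, let $N$ be an independent Poisson variable with mean $n$, and put
$$S_1=n^{-1}\sum_{i\le N}\tilde X_i-P\tilde X.$$
In mean square, changing the number of terms costs $pE|N-n|/n^2$, and truncation costs ${\rm tr}(I-M_0)/n$. Hence $E|S-S_1|^2\to0$.

Fix $\eta>0$. Let $\Gamma\sim N_p(0,I)$ be independent, and put
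$$W=S_1+\frac{\eta\Gamma}{\sqrt n},\qquad a_x=\frac{x}{\eta\sqrt n},\qquad e_x=\exp(a_x'\Gamma-|a_x|^2/2).$$
Let $F$ be a smooth, compactly supported vector field, and let $\tilde X$ be independent of $(S_1,\Gamma)$. The Mecke identity for Poisson sums (Last and Penrose (2017)), followed by a shift of $\Gamma$, gives
$$E[S_1'F(W)]=E[\tilde X'\{F(W+\tilde X/n)-F(W)\}]=E[(e_{\tilde X}-1)\tilde X'F(W)].$$
The last expression equals $E[(\Gamma/(\eta\sqrt n)+r)'F(W)]$, where
$$r=P\big[\tilde X(e_{\tilde X}-1-a_{\tilde X}'\Gamma)\big]+\frac{(M_0-I)\Gamma}{\eta\sqrt n}.$$
With $v=(1+\eta^2)/n$, Gaussian integration by parts now yields
$$E[W'F(W)]=vE[{\rm div}\,F(W)]+E[r'F(W)].$$
Thus the density $q$ of $W$ satisfies $W+v\nabla\log q(W)=E[r\mid W]$.

The Gaussian transportation and logarithmic Sobolev inequalities (Bakry, Gentil and Ledoux (2014)) bound the squared quadratic Wasserstein distance from $W$ to $N_p(0,vI)$ by $E|W+v\nabla\log q(W)|^2$. This is at most $E|r|^2$.

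The two terms of $r$ are orthogonal in $L_2$. With $U=\tilde X_1'\tilde X_2/(\eta^2n)$,
$$E|r|^2=E\big[\tilde X_1'\tilde X_2\,(e^U-1-U)\big]+\frac{{\rm tr}(M_0-I)^2}{\eta^2n}.$$
For fixed $\eta$ the variable $U$ is bounded, so the first term is $O(n^{-2}E|\tilde X_1'\tilde X_2|^3)$. Both terms tend to zero by (2.1). Let $\eta\to0$. □

The next lemma says that every Lipschitz function of $G$ looks Gaussian in the direction of a fresh observation. It is related to the theorems on typical projections of Sudakov (1978) and Diaconis and Freedman (1984), but our directions are drawn from the model. Cumulant bounds of the form used in the proof are central to recent work on the Kannan–Lovász–Simonovits conjecture; see Bizeul, Klartag and Lehec (2026). We need only the elementary implication from a Poincaré inequality to such bounds.

**Lemma 2.** *Assume (A.1) and (A.2), and let $\vartheta$ be Lipschitz. If $\varphi_n(x,t)$ is uniformly bounded and uniformly Lipschitz in $t$, then*
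$$P\varphi_n(X,\xi'X)-E\varphi_n(X,\sigma(X)Z)\to0\quad\text{in probability}.$$

*Proof.* Gaussian Poincaré and concentration inequalities give, for some $\kappa=O(1/n)$,
$${\rm Var}\,g(\xi)\le\kappa E|\nabla g(\xi)|^2,\qquad Ee^{y'\xi}\le e^{\kappa|y|^2/2}. \tag{2.3}$$
In particular $C\preceq\kappa I$, and $\sigma(X)$ is bounded.

Let $\mathcal K_k$ be the $k$th cumulant tensor of $\xi$, and give tensors the Euclidean norm. Define the Appell tensors $\mathcal A_j(z)$ by
$$\frac{e^{y'z}}{Ee^{y'\xi}}=\sum_{j\ge0}\frac{\langle\mathcal A_j(z),y^{\otimes j}\rangle}{j!}.$$
For a symmetric tensor $B$ of order $j$, let $g_B=\langle\mathcal A_j,B\rangle$, and let $B_i$ be its $i$th slice. Comparing coefficients gives, for $j\ge1$,
$$Eg_B(\xi)=0,\qquad \partial_ig_B=jg_{B_i},\qquad E[\xi_ig_B(\xi)]=\langle(\mathcal K_{j+1})_i,B\rangle.$$
By the first two identities, (2.3) and induction, $Eg_B(\xi)^2\le\kappa^j(j!)^2|B|^2$. The third identity and the Cauchy–Schwarz inequality then give
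$$|\mathcal K_k|^2\le p\,\kappa^k((k-1)!)^2=O(p^{1-k}). \tag{2.4}$$

Consider the map $B\mapsto\langle B,\tilde X^{\otimes k}\rangle$ into $L_2(P)$. Its squared norm is the norm of the integral operator with kernel $(\tilde X_1'\tilde X_2)^k$. By the Schur test and (2.1), this is $o(p^{k-1})$ for $k\ge3$. Together with (2.4), this shows that
$$P\langle\mathcal K_k,\tilde X^{\otimes k}\rangle^2\to0,\qquad k\ge3.$$

The quantities $\langle\mathcal K_k,\tilde X^{\otimes k}\rangle$ are the cumulants of $\xi'\tilde X$ given $X$. By the method of moments, the bounded Lipschitz distance between this conditional law and $N(0,\sigma^2(X))$ tends to zero in $P$-probability. By (A.2), the difference in the lemma therefore has mean tending to zero.

Finally, $\xi\mapsto P\varphi_n(X,\xi'X)$ is Lipschitz, because $P|u'X|\le|u|$. Its variance is $O(\kappa)$ by (2.3). □

**Lemma 3.** *Assume (A.1)–(A.3). Let $\vartheta$ be Lipschitz, with $\Lambda(b)$ bounded. Then $\Lambda(t\xi)=O_p(1)$ for every fixed $t$, and for every fixed $s\in(0,1)$,*
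$$\Lambda(s\vartheta)-A(s\vartheta)\to0\quad\text{in probability}.$$

*Proof.* If $|X|\le K\sqrt p$, then (2.3) gives $Ee^{\Lambda(t\xi)}\le e^{t^2\kappa K^2p/2}$, which is bounded.

Under the other alternative in (A.3), Minkowski's inequality bounds every moment of $|X|/\sqrt p$. By (A.2), for each fixed $q$ we eventually have $P|X|^q\le(2K\sqrt p)^q$. Then (2.3) gives
$$EP|\xi'X|^q\le(K_1\sqrt q)^q,$$
with $K_1$ independent of $q$. Hence $\|\xi'X\|_q\le2K_1\sqrt q$ with probability at least $1-2^{-q}$. On this event,
$$\|\xi'X\|_k\le 2KK_1k/\sqrt q\qquad\text{for all }k\ge q.$$
For large $q$, the power series for $Pe^{|t\xi'X|}$ is then bounded by a constant depending only on $q$ and $t$. This proves the first assertion.

Next choose $s<s_1<1$. By convexity,
$$\Lambda(s_1\vartheta)\le s_1\Lambda(b)+(1-s_1)\Lambda\big(s_1\xi/(1-s_1)\big)=O_p(1).$$
Also, $Ee^{s_1(b'X+\sigma(X)Z)}$ is bounded. Consider the two integrals
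$$e^{\Lambda(s\vartheta)}=Pe^{s(b'X+\xi'X)},\qquad e^{A(s\vartheta)}=Ee^{s(b'X+\sigma(X)Z)}.$$
Capping their integrands at $D$ changes them by $D^{1-s_1/s}O_p(1)$. Lemma 2 applies to the capped integrands. Let $D\to\infty$ and take logarithms, noting that both integrals are at least one. □

We also need curvature away from the true parameter.

**Lemma 4.** *Assume (A.1). There is $\delta>0$ such that, for every unit vector $u$, real number $a$ and set $B$ with $P(B)\ge1-\delta$,*
$$P[(u'X-a)^21_B]\ge1/2. \tag{2.5}$$
*For each $R$, the set $\{\Lambda\le R\}$ is compact and bounded uniformly in $n$, and on it $\nabla^2\Lambda\succeq c_RI$ for a constant $c_R>0$.*

*Proof.* Put $U=u'X$. For a small enough $\delta\le1/2$, (A.1) gives $P[U^21_B]\ge3/4$ and $|P[U1_B]|\le\sqrt\delta/2$. Minimizing over $a$ proves (2.5).

Condition (A.1) also bounds $P|U|=2PU_+$ away from zero. Decreasing $\delta$ if necessary, we get $P(U\ge\delta)\ge\delta$. Hence $\Lambda(\theta)\ge\delta|\theta|+\log\delta$. Since $\Lambda$ is lower semicontinuous, its sublevel sets are compact.

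On $\{\Lambda\le R\}$, Chebyshev's inequality bounds $f_\theta$ below by a positive constant on a set of probability at least $1-\delta$. Now apply (2.5) to the variance of $U$ under $f_\theta$. □

### 2.2. The theorems

Given $b\in\Theta$ and $C\succeq0$, let $\sigma^2(X)=\tilde X'C\tilde X$. Define a probability measure $\nu$, with normalizing constant $e^L$, and its moments by
$$d\nu=e^{b'X+\sigma^2(X)/2-L}\,dP,\qquad m=\nu X,\qquad M=\nu\tilde X\tilde X'. \tag{2.6}$$
Let $\theta^\circ$ be the penalized least squares map
$$\theta^\circ(z)=\arg\max_\theta\Big\{\theta'(z-m)-\tfrac12(\theta-b)'M(\theta-b)-h(\theta)\Big\}. \tag{2.7}$$
The fixed point equations are
$$E\theta^\circ(G)=b,\qquad {\rm Cov}\,\theta^\circ(G)=C. \tag{2.8}$$

**Theorem 2.1 (The General Case).** *Assume (A.1)–(A.4). For large $n$, (2.8) has a unique solution $(b,C)$, and the corresponding map $\theta^\circ$ is Lipschitz. With probability tending to one, $\ell(\cdot\,;S)$ has a unique maximizer $\hat\theta$. Moreover:*

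*(a) $|\hat\theta-\theta^\circ(S)|\to0$ in probability. Under the coupling of Lemma 1, the same holds with $\theta^\circ(G)$.*

*(b) The Kullback–Leibler loss $-P\log f_{\hat\theta}=\Lambda(\hat\theta)$ equals $L+o_p(1)$.*

*(c) For every bounded Lipschitz function $\varphi$,*
$$P\varphi(\log f_{\hat\theta})=E\varphi(b'X+\sigma(X)Z-L)+o_p(1).$$
*In particular,*
$$\rho_n=E\big|e^{b'X+\sigma(X)Z-L}-1\big|+o_p(1). \tag{2.9}$$

*(d) $\ell(\hat\theta;S)=J^*+o_p(1)$, where $J^*$ is the maximum, over square integrable $\vartheta(G)$, of*
$$J(\vartheta)=E[\vartheta'G-h(\vartheta)]-A(\vartheta).$$

*Proof.* We identify $\theta^\circ(G)$ as the maximizer of $J$. We then try each of the two optimizers in the other's problem.

*Step 1: the fixed point.* For each value of $X$, the exponent in (2.2) is convex in $\vartheta$. Hence $A$ is convex, by Hölder's inequality.

The convexity is strict. Equality at the midpoint of $\vartheta_1$ and $\vartheta_2$ forces $\tilde X'{\rm Cov}(\vartheta_1-\vartheta_2)\tilde X=0$ almost surely. Since $M_0$ is invertible, $\vartheta_1-\vartheta_2$ is constant. Equality in Hölder's inequality then makes this constant zero.

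We have $J(0)\ge-K$. Also, using Jensen's inequality and (2.1) for the middle bound,
$$A(\vartheta)\ge\Lambda(b),\qquad A(\vartheta)\ge\tfrac14{\rm tr}\,C,\qquad E\vartheta'G\le(p\,{\rm tr}\,C/n)^{1/2}.$$
Consequently ${\rm tr}\,C$, $A(\vartheta)$ and, by Lemma 4, $|b|$ are bounded on $\{J\ge-K\}$. The concave functional $J$ is upper semicontinuous on $L_2$ by Fatou's lemma, and therefore weakly upper semicontinuous. It follows that $J$ has a unique maximizer.

On the open set where $b\in\Theta$, the $L_2$ gradient of $A$ is $m+M(\vartheta-b)$. Thus $\vartheta$ maximizes $J$ if and only if
$$E\big[\{G-m-M(\vartheta-b)\}'(\psi-\vartheta)\big]\le Eh(\psi)-Eh(\vartheta)\quad\text{for all }\psi\in L_2. \tag{2.10}$$
With $b,m,M$ held fixed, (2.10) is also the condition for $\vartheta$ to maximize the expectation of the criterion in (2.7). It is therefore equivalent to $\vartheta=\theta^\circ(G)$. This proves existence and uniqueness in (2.8).

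From now on $b,C,L,m,M$ refer to this solution, and we write $\theta^\circ$ for $\theta^\circ(G)$. Since $|b|$ and $L$ are bounded, there is a set of probability at least $1-\delta$ on which $\tilde X=X$ and $d\nu/dP$ is bounded below. By (2.5), $M^{-1}$ is bounded. Hence the map (2.7) is Lipschitz.

Taking $\psi=0$ in (2.10) bounds the derivative of $s\mapsto A(s\theta^\circ)$ at $s=1$ by $E[G'\theta^\circ]+K$. By convexity, for a constant $K_2$,
$$L-K_2(1-s)\le A(s\theta^\circ)\le L,\qquad 0\le s\le1. \tag{2.11}$$

*Step 2: a restricted estimate.* Fix a constant $R$ with $R\ge L+1$ for all large $n$. Let $\theta_R(z)$ maximize $\ell(\theta;z)$ over $\{\Lambda\le R\}$, and let $V(z)\ge-K$ be the maximum. By Lemma 4, $\theta_R$ is bounded and Lipschitz, and $V$ is Lipschitz.

Whenever $\Lambda(\theta)\le R$, the first order condition at $\theta_R=\theta_R(z)$ gives
$$\begin{aligned}V(z)-\ell(\theta;z)&\ge\Lambda(\theta)-\Lambda(\theta_R)-\nabla\Lambda(\theta_R)'(\theta-\theta_R)\\&={\rm KL}(f_{\theta_R}\|f_\theta)\ \ge\ \tfrac12c_R|\theta-\theta_R|^2.\end{aligned} \tag{2.12}$$

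Put $\vartheta=\theta_R(G)$, so that $\Lambda(E\vartheta)\le R$, and fix $s\in(0,1)$. Concavity gives
$$\ell(s\vartheta;G)\ge sV(G)-(1-s)K.$$
Since $0\le\Lambda(s\vartheta)\le R$, the convergence in Lemma 3 also holds in mean. Therefore
$$J^*\ge J(s\vartheta)\ge sEV(G)-(1-s)K-o(1).$$
Letting $s\uparrow1$, we obtain
$$EV(G)\le J^*+o(1). \tag{2.13}$$

*Step 3: the reverse comparison.* By Lemma 3, (2.11) and a diagonal argument, there are $s_n\to1$, $s_n<1$, such that $\bar\theta=s_n\theta^\circ$ satisfies
$$\Lambda(\bar\theta)=L+o_p(1).$$
In particular, $\Lambda(\bar\theta)\le R$ with probability tending to one.

Put $U=G'\theta^\circ-h(\theta^\circ)-L$, so that $EU=J^*$. Since $h(\bar\theta)\le h(\theta^\circ)+(1-s_n)K$, with probability tending to one
$$V(G)\ge\ell(\bar\theta;G)\ge U-o_p(1).$$
The variables $(U-V(G))_+$ are at most $|G||\theta^\circ|+K$, and so are uniformly integrable. Their means therefore tend to zero. Together with (2.13), this yields $E|V(G)-U|\to0$. Hence
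$$EV(G)=J^*+o(1),\qquad V(G)-\ell(\bar\theta;G)=o_p(1). \tag{2.14}$$

*Step 4: return to the sample.* By Lemma 1, the second statement of (2.14) remains true with $V(S)-\ell(\bar\theta;S)$ on the left. Then (2.12) and Pinsker's inequality give
$$|\theta_R(S)-\bar\theta|=o_p(1),\qquad P|f_{\theta_R(S)}-f_{\bar\theta}|=o_p(1).$$
The variable $\log f_{\bar\theta}$ is tight under $P$. Thus the logarithm of the ratio of these two densities tends to zero in probability. So does its linear part $(\theta_R(S)-\bar\theta)'X$. Subtracting,
$$\Lambda(\theta_R(S))=L+o_p(1).$$
With probability tending to one, the restriction $\Lambda\le R$ is therefore inactive. By strict concavity, $\theta_R(S)$ is then the unique unrestricted maximizer. This proves (a) and (b).

Part (d) follows from (2.14), Lemma 1 and ${\rm Var}\,V(G)=O(1/n)$. Part (c) follows from (a), (b) and Lemma 2. For (2.9), take $\varphi(t)=2(1-e^t)_+$ and use $Ee^{b'X+\sigma(X)Z-L}=1$. □

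The equations simplify when quadratic forms concentrate:

**(Q)** For every sequence of symmetric matrices $B$ with $\|B\|_{\rm op}\le1$, $(X'BX-{\rm tr}\,B)/p\to0$ in $P$-probability.

Write ${\rm prox}_h(z)=\arg\min_\theta\{|\theta-z|^2/2+h(\theta)\}$. This is the penalized estimate in the normal means problem.

**Theorem 2.2 (The Concentrated Case).** *Assume (A.1)–(A.4) and (Q). There is a unique $b\in\Theta$ for which*
$$\theta^\circ={\rm prox}_h\big(G+b-\nabla\Lambda(b)\big)$$
*has mean $b$. Put $\sigma^2=E|\theta^\circ-b|^2$. Under the coupling of Lemma 1, $|\hat\theta-\theta^\circ|=o_p(1)$, and*
$$\rho_n=E\big|f_b\,e^{\sigma Z-\sigma^2/2}-1\big|+o_p(1),$$
*where $f_b$ is evaluated at an observation from $P$ independent of $Z$.*

*Proof.* For Lipschitz $\vartheta$ we have $\|C\|_{\rm op}=O(1/n)$. By (Q) and (A.2), $\sigma^2(X)-{\rm tr}\,C\to0$ in probability. Lemmas 2 and 3 therefore hold with ${\rm tr}\,C$ in place of $\sigma^2(X)$, that is, with
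$$A(\vartheta)=\Lambda(b)+\tfrac12{\rm tr}\,C.$$
This functional is strictly convex, satisfies both lower bounds of Step 1, and has gradient $\nabla\Lambda(b)+\vartheta-b$. The preceding proof now applies with $m=\nabla\Lambda(b)$ and $M=I$. □

Thus, under (Q), the regularized estimate differs from its normal theory version only through one deterministic shift, $b-\nabla\Lambda(b)$.

## 3. Examples

**Example 1 (Log-Concave Families).** Let $T(y)=y$, and let the base measure have a log-concave Lebesgue density on $\mathcal R^p$. Instances are normal laws with known covariance truncated to a convex set, and the exponential tilts of the uniform law on a convex body.

Every member of the family is log-concave and has exponential tails, so the family is regular. Borell's lemma gives the second alternative in (A.3) with a universal constant (Brazitikos et al. (2014), Section 2.4). This implies (A.1).

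Klartag and Lehec (2025) proved that ${\rm Var}|X|^2\le K_0p$, with $K_0$ universal, for every log-concave $X$ with mean zero and identity covariance. The same bound applies to orthogonal projections of $X$. A matrix with $0\preceq B\preceq I$ is an average of orthogonal projections, so ${\rm Var}(X'BX)\le K_0p$. Splitting a general $B$ into positive and negative parts gives (Q), and hence (A.2). Thus (A.1)–(A.3) and (Q) hold along every sequence of true parameters.

**Example 2 (Gaussian Graphical Models).** Consider $N_d(0,\Omega^{-1})$, where $\Omega$ ranges over the positive definite members of a $p$-dimensional space of symmetric matrices. Assume $p/d\to\infty$. For a graphical model, $p$ is $d$ plus the number of edges, so this says that the average degree diverges.

At any true $\Omega$ we can write
$$X_j=(Y'B_jY-{\rm tr}\,B_j)/\sqrt2,$$
where $Y\sim N_d(0,I)$ and the symmetric matrices $B_j$ are orthonormal. Gaussian hypercontractivity (Janson (1997), Chapter 5) gives
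$$\|u'X\|_k\le\frac{k-1}{q-1}\|u'X\|_q,\qquad k\ge q\ge2.$$
Hence (A.1) and (A.3) hold.

If $\|B\|_{\rm op}\le1$, the gradient of $X'BX$ with respect to $Y$ has length at most $2\sqrt2\,|X||Y|$. The Gaussian Poincaré inequality gives
$${\rm Var}(X'BX)\le8E|X|^2|Y|^2=O(pd)=o(p^2).$$
So (Q) and (A.2) hold as well. Theorem 2.2 therefore covers the graphical lasso whenever its penalty satisfies (A.4). Neither decomposability nor a bound on the condition number is needed.

**Example 3 (Discrete Models).** Suppose $|T_j|\le1$ and $\Sigma\succeq\lambda I$ for a fixed $\lambda>0$. Then $|X|\le2\sqrt{p/\lambda}$, and only (A.1) needs checking. The weak dependence condition
$$\max_i\sum_{j,k,l}|{\rm cum}(T_i,T_j,T_k,T_l)|=O(1)$$
is enough, because it bounds the fourth moments of all unit projections.

Condition (A.1) also holds at the uniform law in every binary log-linear model with interactions of bounded order $r$. There $|X|^2=p$, and Bonami's inequality gives $\|u'X\|_k\le(k-1)^{r/2}|u|$ for $k\ge2$ (O'Donnell (2014), Chapter 9).

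Condition (A.1) cannot be dropped. The uniform multinomial law on $p+1$ cells also has $|X|^2=p$. For $p=n$, however, its cell counts are asymptotically Poisson, and $\rho_n\to2/e\approx0.736$. Formula (2.9) would give $H(1)\approx0.766$.

**Example 4 (Shrinkage and Thresholding).** Assume the conditions of Theorem 2.2. For $h(\theta)=\lambda|\theta-a|^2/2$, the equations become
$$\nabla\Lambda(b)+\lambda(b-a)=0,\qquad \sigma^2=\frac{p}{n(1+\lambda)^2}.$$
In the normal family, take $p=n$, $|a|\to r>0$ and $\lambda=r^{-2}$. Then $\rho_n\to H(r^2/(1+r^2))$. This agrees with the James–Stein limit in Theorem 4.2(c) of DasGupta and Lahiri (2012).

For $h(\theta)=\lambda n^{-1/2}\sum_j|\theta_j-a_j|$, the vector $\theta^\circ-a$ is obtained by soft thresholding $G-a+b-\nabla\Lambda(b)$ at level $\lambda/\sqrt n$.

**Example 5 (A Model with a Hub).** Under $P$, let $Y_0$ be Bernoulli with fixed mean $q\in(0,1)$, and let $Y_1,\ldots,Y_p$ be independent random signs, independent of $Y_0$. Take $T_j=Y_0Y_j$ and $h=0$. Conditions (A.1)–(A.3) hold, with $|X|^2=pY_0/q$.

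By symmetry and uniqueness, $b=0$ and $C$ is a multiple of $I$. If $\alpha=\nu(Y_0=1)$, then $M=(\alpha/q)I$. In the limit, (2.8) reduces to
$$\frac{\alpha}{1-\alpha}=\frac{q}{1-q}\,e^{v/2},\qquad v=\frac{\gamma q}{\alpha^2}.$$
There is a unique root, and it satisfies $\alpha>q$. Theorem 2.1 gives
$$\Big|\hat\theta-\frac q\alpha S\Big|\to0,\qquad \rho_n\to\alpha-q+E\big|\alpha e^{\sqrt vZ-v/2}-q\big|$$
in probability. The classical expansion is wrong here by a constant factor. The fitted density is inconsistent even for the single probability $P(Y_0=1)$.

## 4. Maximum likelihood and minimaxity

We now take $h=0$. In the original coordinates, classical theory approximates the error of the MLE by $\Sigma^{-1}(\bar T-PT)$. In our coordinates this is the statement $\hat\theta\approx S$. Its validity turns out to depend on the thin shell condition
$$|X|^2/p\to1\quad\text{in }P\text{-probability}. \tag{4.1}$$
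We also consider the minimax risk
$$R_n=\inf_{\hat f}\sup_{\theta\in\Theta}E_\theta\|\hat f-f_\theta\|_1.$$
The infimum is over all estimates whose values are probability densities, whether or not they belong to the family.

### 4.1. Preview of the results

Statements (a)–(c) assume (A.1)–(A.3).

(a) The log likelihood ratio statistic is given, to first order, by a minimum entropy problem.

(b) The classical expansion holds exactly when (4.1) holds. The $L_1$ error then follows the normal law (1.1).

(c) If (4.1) and an exponential moment bound hold at one parameter value, no density estimate has asymptotic maximum risk below $H(\gamma)$.

(d) In Examples 1 and 2, maximum likelihood is asymptotically minimax for every $\gamma\in(0,\infty)$. Its inconsistency there can be cured only by restricting the parameter space.

### 4.2. The theorems

**Theorem 4.1 (The Unpenalized Estimate).** *Assume (A.1)–(A.3), and let $h=0$.*

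*(a) The equations (2.8) reduce to $m=0$ and $C=M^{-2}/n$, and $|\hat\theta-b-M^{-1}S|=o_p(1)$. Moreover,*
$$\ell(\hat\theta;S)=\min_Q\Big\{{\rm KL}(Q\|P)+\frac1{2n}{\rm tr}\,M_Q^{-1}\Big\}+o_p(1),$$
*where $Q$ ranges over probability measures with $QX=0$ and $M_Q=Q\tilde X\tilde X'$ invertible.*

*(b) $|\hat\theta-S|\to0$ in probability if and only if (4.1) holds.*

*(c) Under (4.1), $\rho_n\to H(\gamma)$ and $2n\,\ell(\hat\theta;S)/p\to1$ in probability.*

*Proof.* For $h=0$, (2.7) reads $\theta^\circ(z)=b+M^{-1}(z-m)$. This gives the first part of (a).

For any admissible $Q$, the Gibbs variational inequality gives
$$A(\vartheta)\ge\tfrac12E\xi'M_Q\xi-{\rm KL}(Q\|P).$$
Completing the square, we get $J(\vartheta)\le{\rm KL}(Q\|P)+{\rm tr}\,M_Q^{-1}/(2n)$. Both steps are equalities for $Q=\nu$ and $\vartheta=\theta^\circ$. Theorem 2.1(d) now proves (a).

Next, (2.6) gives $L=\frac12{\rm tr}(CM_0)+{\rm KL}(P\|\nu)$. With $\xi=\theta^\circ-b$, it follows from (2.1) that
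$$J^*=\frac\gamma2-\frac12E|\xi-G|^2-{\rm KL}(P\|\nu)+o(1). \tag{4.2}$$
Under (4.1),
$$J^*\ge J(G)=\frac pn-\log Pe^{|\tilde X|^2/(2n)}\to\frac\gamma2.$$
Both subtracted terms in (4.2) must therefore tend to zero. Also,
$$P\big(\sigma(X)-|\tilde X|/\sqrt n\big)^2\le E|\xi-G|^2. \tag{4.3}$$
Hence $L\to\gamma/2$, while $\sigma^2(X)\to\gamma$ and $d\nu/dP\to1$ in probability. By (2.6), $b'X\to0$ in probability, and (A.1) gives $|b|\to0$. Since $E|e^{\sqrt\gamma Z-\gamma/2}-1|=H(\gamma)$, Theorem 2.1 proves (c) and the sufficiency in (b).

Conversely, suppose $|\hat\theta-S|=o_p(1)$. Then $|\theta^\circ-G|\to0$ in probability, and also in mean square because its fourth moment is bounded. In particular $|b|\to0$.

Pass to a subsequence along which $|\tilde X|^2/p$ converges in law to a variable $Y$. Then $Y$ is bounded and $EY=1$. By (4.3) and Fatou's lemma, $\liminf L\ge\log Ee^{\gamma Y/2}$. For every real $s$, the inequality $J(sG)\le J^*$ therefore gives
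$$s\gamma-\log Ee^{s^2\gamma Y/2}\le\gamma-\log Ee^{\gamma Y/2}.$$
The derivative of the left side must vanish at $s=1$. This says that ${\rm Cov}(Y,e^{\gamma Y/2})=0$, which forces $Y=1$. Thus (4.1) holds. □

**Theorem 4.2 (A Lower Bound for All Density Estimates).** *Suppose that for each $n$ the family has a member $P$, and that along this sequence (A.1)–(A.3) and (4.1) hold, together with $\sup_{|u|=1}Pe^{|u'X|/K}\le2$. Then*
$$\liminf R_n\ge H(\gamma).$$

*Proof.* Fix $\tau>0$, and give $\theta$ the law of $\sqrt\tau\,G$ conditioned on $\Theta$. By Lemma 3 and (4.1), the conditioning event has probability tending to one, and
$$\Lambda(\theta)=\tau\gamma/2+o_p(1),\qquad Pf_\theta^2\le e^{\Lambda(2\theta)}=O_p(1). \tag{4.4}$$
Given $\theta$, draw the sample from $f_\theta$. We bound the expected overlap of $\hat f$ and $f_\theta$ one point at a time.

Fix any sequence of sample space points $\omega$ for which $x=X(\omega)$ satisfies $|x|^2/p\to1$. Put
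$$u=x/|x|,\qquad U=u'X,\qquad y=\sqrt n\,u'\theta.$$
Then $y$ converges in law to $N(0,\tau)$, and
$$f_\theta(\omega)=e^{\sqrt\gamma\,y-\tau\gamma/2}+o_p(1). \tag{4.5}$$

Apply Lemma 2 to truncations of $U^je^{\theta'X-\tau\gamma/2}$, $j=1,2$. The Cauchy–Schwarz inequality and (4.4) remove the truncations, and give
$$P[Uf_\theta]=o_p(1),\qquad P[U^2f_\theta]=1+o_p(1),\qquad P[e^{|U|/(2K)}f_\theta]=O_p(1).$$
By Taylor's theorem, for every fixed $t$,
$$n\{\Lambda(\theta+tu/\sqrt n)-\Lambda(\theta)\}=t\sqrt n\,u'\nabla\Lambda(\theta)+t^2/2+o_p(1).$$

Let $\mathcal G$ be generated by the sample and the component of $\theta$ orthogonal to $u$. Given $\mathcal G$, the variable $y$ has a log-concave density $q$. At the realized value of $y$,
$$\log q(y+t)-\log q(y)=t\Delta-at^2/2+o_p(1),$$
where
$$a=1+1/\tau,\qquad \Delta=\sqrt n\,u'(S-\nabla\Lambda(\theta))-y/\tau=O_p(1).$$
Concavity makes this approximation locally uniform in $t$ and supplies exponential tail bounds. Hence the total variation distance between $q$ and $N(\hat y,1/a)$ is $o_p(1)$, where $\hat y$ is the median of $q$.

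We may therefore couple $y$ with a variable $y^*$ whose conditional law is exactly $N(\hat y,1/a)$, so that $y=y^*$ with probability tending to one. In particular $\hat y$ is tight. Put
$$W=e^{\sqrt\gamma\,y^*-\tau\gamma/2},\qquad s=\sqrt{\gamma/a},\qquad \zeta=\sqrt a\,(y^*-\hat y).$$
For any $\mathcal G$-measurable $v\ge0$, we have $\min(v,W)\le v1\{\zeta>s/2\}+W1\{\zeta\le s/2\}$. Therefore
$$E[\min(v,W)\mid\mathcal G]\le\Phi(-s/2)\,\{v+E[W\mid\mathcal G]\}. \tag{4.6}$$

For fixed $D_1$, the variables $W1\{|\hat y|\le D_1\}$ are uniformly integrable. The weak limit of $W$ has mean one, so their means are at most $1+o(1)$. Use (4.6) with $v=\hat f(\omega)$ on the event $|\hat y|\le D_1$, apply (4.5), and let $D_1\to\infty$. For every fixed $D$ this gives
$$E\min\{\hat f(\omega),f_\theta(\omega),D\}\le\Phi(-s/2)\{E\hat f(\omega)+1\}+o(1). \tag{4.7}$$
The remainder does not depend on $\hat f$.

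Choose $\epsilon_n\to0$ so that the shell $\big||X|^2/p-1\big|\le\epsilon_n$ has $P$-probability tending to one. The sequence $\omega$ was arbitrary, so (4.7) holds uniformly on this shell. Integrating with respect to $P$,
$$EP\min(\hat f,f_\theta)\le2\Phi(-s/2)+EP(f_\theta-D)_++o(1).$$
We have $P(f_\theta-D)_+\le\min(1,Pf_\theta^2/D)$. By (4.4), the middle term vanishes when first $n\to\infty$ and then $D\to\infty$.

Finally, $\|\hat f-f_\theta\|_1=2-2P\min(\hat f,f_\theta)$. Hence $\liminf R_n\ge H(\gamma/a)$. Let $\tau\to\infty$. □

**Theorem 4.3 (The Exact Minimax Risk).** *Consider any sequence of full log-concave natural exponential families with $p\to\infty$, or any sequence of the Gaussian models of Example 2 with $p/d\to\infty$. Then*
$$\sup_{n\ge1}\Big|R_n-\Big\{4\Phi\Big(\frac12\sqrt{\frac pn}\Big)-2\Big\}\Big|\to0.$$
*If $p/n\to\gamma\in(0,\infty)$, the $L_1$ risk of maximum likelihood tends to $H(\gamma)$ uniformly over the whole parameter space.*

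*Proof.* First let $p/n\to\gamma\in(0,\infty)$. By Examples 1 and 2, Theorem 4.1(c) applies along every sequence of true parameters. The loss is bounded, so the risk of the MLE tends uniformly to $H(\gamma)$.

The second alternative in (A.3) implies the exponential moment bound of Theorem 4.2, after enlarging $K$. Hence $R_n\to H(\gamma)$.

For a given family, $R_n$ is nonincreasing in $n$ and lies in $[0,2]$. The function $H$ increases continuously from $0$ to $2$. Convergence for every $\gamma$ therefore implies uniformity in $n$. □

**Remarks.** By Example 3, Theorem 4.2 also applies to the Ising model on any graph. We do not claim a matching upper bound over all temperatures, since (A.1) need not hold throughout that family. When (4.1) fails, Theorem 2.1 still gives the error of maximum likelihood, but we have not determined the best possible error.
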